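# Nearly tight size bounds for strong formulations of the inventory routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Archetti and Ljubić showed that the vehicle-indexed formulation of the Inventory Routing Problem (IRP), with all fractional capacity cuts and generalized subtour elimination constraints, gives the same linear programming bound as an aggregated formulation of size $O(Hn^3)$, for $n$ customers and $H$ periods. We determine, up to logarithmic factors, how small a formulation of at least this strength can be in the worst case. We assume $n,\mathcal Q\ge5$, where $\mathcal Q$ is the vehicle capacity. We also assume integer quantity data and the triangle inequality, so that it suffices to consider plans delivering at least one unit per visit. First, we give an aggregated formulation of size $O(Hn^2\min\{n,\mathcal Q^2\log^2\mathcal Q\log n\})$ that is at least as strong as the vehicle-indexed one. Second, we give instances on which every linear formulation that retains all such plans and implies the subtour constraints has $\Omega(Hn^2\min\{n,\mathcal Q^2\})$ inequalities, whatever additional variables it uses. For $\mathcal Q\ge\sqrt n$ the two bounds meet at $\Theta(Hn^3)$.

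**Keywords:** Inventory routing; aggregated formulation; extended formulation; perfect hashing; rectangle covering.

## 1 Introduction

In the Inventory Routing Problem (IRP) a supplier decides when to visit each customer, how much to deliver and how to route its vehicles, so as to minimize holding and routing costs. Exact methods rely on linear programming (LP) bounds. These come from vehicle-indexed, or *disaggregated*, models (Coelho and Laporte (2014)), from *aggregated* models without a vehicle index (Manousakis et al. (2021)), or from column generation (Desaulniers et al. (2016)).

Archetti and Ljubić (2021) compared models of the first two kinds by projection, following work on vehicle routing by Gouveia (1995) and Letchford and Salazar-González (2006). They considered the disaggregated model with fractional capacity cuts (FCC) and generalized subtour elimination constraints (GSEC), and proved it equivalent to an aggregated model of size $O(Hn^3)$. The cubic term comes from a flow in the style of Wong (1980), with one commodity per customer and period. In their experiments this flow accounts for most of the time needed to solve the relaxation. We ask whether a smaller model can be as strong.

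The analogous question for spanning trees has received much attention. Khoshkhah and Theis (2017) showed that rectangle covering cannot give a lower bound above $O(n^2\log n)$ for that polytope. Pokutta (2026) treated symmetric formulations, and a recent preprint (arXiv:2612.14834) gives a near-cubic lower bound without symmetry. These results concern the polytope of all spanning trees. An IRP formulation has more freedom, since it must retain only routes that fit in a vehicle and may cut off anything else. As we show, this freedom changes the answer.

**Our contribution:** For integer quantity data and $n,\mathcal Q\ge5$, we prove the following (Theorem 3).

- There is an aggregated formulation of size $O(Hn^2\min\{n,\mathcal Q^2\log^2\mathcal Q\log n\})$ that is at least as strong as the disaggregated one. This improves on the size obtained by Archetti and Ljubić whenever $\mathcal Q=o(\sqrt n/\log^{3/2}n)$.
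- In the worst case, every formulation that retains all plans with at least one unit per visit and implies the GSECs has size $\Omega(Hn^2\min\{n,\mathcal Q^2\})$. Thus the new size is optimal up to logarithmic factors, and the cubic size is optimal up to a constant for $\mathcal Q\ge\sqrt n$.

The closest earlier construction is due to Kaibel et al. (2012). They used perfect hash functions, as in the color-coding method of Alon et al. (1995), to describe the convex hull of cycles of a given length. Their size bound is exponential in that length. We aim only at the GSECs, and obtain a nearly quadratic dependence by using the two-level hashing of Fredman et al. (1984).

The lower bound uses the covering method of Yannakakis (1991). Its factor $\mathcal Q^2$ was suggested by the quadratic lower bound for cover-free families (D'yachkov and Rykov (1982)). The main new step is Lemma 3, which limits what a single inequality can contribute.

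Section 2 fixes the notation. Section 3 presents the new formulation, and Section 4 compares it with the disaggregated model and states the main theorem. Section 5 proves the lower bound, with one lemma deferred to the Appendix. Section 6 concludes.

## 2 Problem Definition

We use the model of Archetti and Ljubić (2021). Let $G=(N,A)$ be the complete digraph on the depot $0$ and the customers $N'=\{1,\dots,n\}$, and let $T=\{1,\dots,H\}$ be the set of periods. There are $m\ge1$ vehicles of capacity $\mathcal Q$. In period $t$ the depot produces $r_{0t}$ units and customer $i$ consumes $r_{it}$ units. Vertex $i$ has initial stock $I_{i0}$, and customer $i$ can store $U_i$ units. All these quantities are nonnegative integers. Holding costs $h_i$ and arc costs $c_{ij}$ are nonnegative, and $c$ satisfies the triangle inequality.

We write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$. A vector evaluated on a set denotes the sum of its entries over that set. We put $[k]=\{1,\dots,k\}$, and logarithms are in base two.

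In period $t$, the variable $X^t_{ij}$ indicates the use of an arc, $Z_i^t$ indicates a visit to customer $i$, and $Z_0^t$ counts the routes. The variables $Q_i^t$ and $I_{it}$ are the delivered quantity and the stock. With $C_i^t=\min\{U_i,\mathcal Q,\sum_{t'\ge t}r_{it'}\}$, the common part of all models is

$$\min\ \sum_{t\in T}\Big(\sum_{i\in N}h_iI_{it}+\sum_{(i,j)\in A}c_{ij}X^t_{ij}\Big)\tag{1a}$$

subject to the following constraints for all $t\in T$, with $X$ and $Z$ integer:

$$I_{0t}=I_{0,t-1}+r_{0t}-Q^t(N'),\qquad I_{it}=I_{i,t-1}-r_{it}+Q_i^t\qquad i\in N'\tag{1b}$$

$$Q_i^t\le U_i-I_{i,t-1},\qquad Q_i^t\le C_i^tZ_i^t,\qquad Z_i^t\le1\qquad i\in N'\tag{1c}$$

$$X^t(\delta^+(i))=X^t(\delta^-(i))=Z_i^t\qquad i\in N\tag{1d}$$

$$Z_0^t\le m,\qquad X,Q,I\ge0.\tag{1e}$$

Since $Q$ determines $I$, we work in the space of $(Z,Q,X)$.

A *route* is a simple directed cycle through the depot. A *plan* is a solution of (1) in which each $X^t$ consists of routes delivering at most $\mathcal Q$ units each, and

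$$Z_i^t\le Q_i^t\qquad i\in N',\ t\in T.\tag{2}$$

Under our assumptions, a feasible instance has an optimal solution that is a plan (Archetti and Ljubić (2021), Lemma 2 and Corollary 1). By (2), each route of a plan has at most $\mathcal Q$ customers.

A *formulation* $F$ is a finite system of linear equations and inequalities in $(Z,Q,X)$ and any further variables. We denote by $P_F$ its solution set without integrality, and by $Proj(P_F)$ the projection of this set onto $(Z,Q,X)$. We use the following terms.

- The *size* of $F$ is its number of inequalities, including variable bounds.
- $F$ is *valid* if $Proj(P_F)$ contains every plan.
- $F$ *implies* an inequality if that inequality holds on $P_F$.
- $F$ *dominates* $F'$ if $Proj(P_F)\subseteq Proj(P_{F'})$. In that case the LP bound of $F$ is at least that of $F'$ for all costs.

## 3 Aggregated Formulations

### 3.1 Load-Based and Multi-Commodity Formulations

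We first recall the models of Archetti and Ljubić (2021, Table 1). Formulation A+FCC+GSEC consists of (1) and

$$\mathcal Q\,X^t(\delta^-(S))\ge Q^t(S)\qquad S\subseteq N',\ t\in T,\tag{FCC}$$

$$X^t(\delta^-(S))\ge Z_i^t\qquad i\in S\subseteq N',\ t\in T.\tag{GSEC}$$

Formulation LOAD consists of (1) and a flow $\ell$ with

$$\ell^t(\delta^-(i))-\ell^t(\delta^+(i))=Q_i^t\quad(i\in N'),\qquad 0\le\ell^t\le\mathcal QX^t.\tag{3}$$

Summing the equations over $S$ gives (FCC). The valid formulation SLOAD adds (2) and, for distinct customers $i,j$,

$$X_{ij}^t\le\ell_{ij}^t\le(\mathcal Q-1)X_{ij}^t,\qquad \ell_{0j}^t\ge X_{0j}^t,\qquad \ell_{j0}^t=0.\tag{4}$$

Finally, MCF requires, for each period $t$ and customer $i$, a flow of value $Z_i^t$ from the depot to $i$ within capacities $X^t$. By the max-flow min-cut theorem, MCF is equivalent to (GSEC). It has size $\Theta(Hn^3)$, whereas SLOAD has size $O(Hn^2)$.

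### 3.2 Hashed Flow Formulation (HF)

Several customers can share a commodity if no route visits two of them. No single grouping of the customers has this property for all routes. We therefore let each route select its grouping from a short list.

Assume $5\le\mathcal Q\le n$, and put $\gamma=3\lceil\log\mathcal Q\rceil$ and $\nu=\lceil6\mathcal Q/\gamma\rceil$. A map $\varphi=(\varphi_1,\varphi_2):N'\to[\nu]\times[\mathcal Q^3]$ gives each customer a *bucket* and a *key*. It *spreads* a set $D\subseteq N'$ if the members of $D$ have distinct keys and each bucket contains at most $\gamma$ of them.

**Lemma 1** *There are a list $\Phi$ of $\lceil2\mathcal Q\log n/\log\mathcal Q\rceil$ such maps and a list $\Psi$ of $2\gamma^2$ maps $[\mathcal Q^3]\to[\gamma^2]$ with the following properties.*

1. *Every set of at most $\mathcal Q$ customers is spread by some $\varphi\in\Phi$.*
2. *On every set of at most $\gamma$ keys, some $\psi\in\Psi$ is injective.*

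*Independent uniformly random maps have these properties with probability at least $1-n^{-\mathcal Q}-2^{-\gamma^2}$.*

**Proof** It suffices to consider sets of the largest allowed cardinality. Let $|D|=\mathcal Q$ and let $\varphi$ be random. Two members of $D$ share a key with probability at most $\binom{\mathcal Q}2\mathcal Q^{-3}\le1/(2\mathcal Q)$. Since $\nu\le\mathcal Q$, the probability that some bucket receives at least $\gamma$ members is at most

$$\nu\binom{\mathcal Q}{\gamma}\nu^{-\gamma}\le\nu\Big(\frac{e\mathcal Q}{\gamma\nu}\Big)^{\gamma}\le\mathcal Q\,2^{-\gamma}\le\mathcal Q^{-2}.$$

So $\varphi$ fails to spread $D$ with probability at most $1/\mathcal Q$. By a union bound, the first property fails with probability at most $n^{\mathcal Q}\mathcal Q^{-|\Phi|}\le n^{-\mathcal Q}$.

A random $\psi$ has a collision on a given set of $\gamma$ keys with probability at most $1/2$. There are at most $\mathcal Q^{3\gamma}\le2^{\gamma^2}$ such sets. Hence the second property fails with probability at most $2^{\gamma^2}2^{-2\gamma^2}$. ■

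Fix such lists. For $\varphi\in\Phi$, $\kappa\in[\nu]$, $\psi\in\Psi$ and $g\in[\gamma^2]$, define the *class*

$$N(\varphi,\kappa,\psi,g)=\{i\in N':\ \varphi_1(i)=\kappa,\ \psi(\varphi_2(i))=g\}.$$

We use one commodity per class. In each period, whose index we omit, we introduce nonnegative arc vectors $y^{\varphi}$, $y^{\varphi\kappa\psi}$, $f^{\varphi\kappa\psi g}$ and nonnegative scalars $u_i^{\varphi\psi}$. For all values of the free indices we impose

$$\sum_{\varphi\in\Phi}y^\varphi\le X,\qquad \sum_{\psi\in\Psi}y^{\varphi\kappa\psi}\le y^\varphi,\qquad f^{\varphi\kappa\psi g}\le y^{\varphi\kappa\psi},\tag{5a}$$

$$f^{\varphi\kappa\psi g}(\delta^-(i))-f^{\varphi\kappa\psi g}(\delta^+(i))=\begin{cases}u_i^{\varphi\psi}&\text{if }i\in N(\varphi,\kappa,\psi,g),\\0&\text{otherwise,}\end{cases}\qquad i\in N',\tag{5b}$$

$$\sum_{\varphi\in\Phi}\sum_{\psi\in\Psi}u_i^{\varphi\psi}=Z_i\qquad i\in N'.\tag{5c}$$

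We denote by SLOAD+HF the formulation SLOAD extended by (5).

**Theorem 1** *Let $5\le\mathcal Q\le n$. Formulation SLOAD+HF is valid, and*

$$Proj(P_{SLOAD+HF})\subseteq Proj(P_{SLOAD+MCF})\subseteq P_{A+FCC+GSEC}.$$

*It has $O(Hn^2\mathcal Q^2\log^2\mathcal Q\log n)$ variables, constraints and nonzero coefficients.*

**Proof** We treat validity, strength and size in turn.

- *Validity.* System (5) is homogeneous, so its solutions can be added. It is therefore enough to solve it for a single route $\rho$ with at most $\mathcal Q$ customers. Let $X^\rho$ be the arc incidence vector of $\rho$, and choose $\varphi$ spreading its customers. For each bucket $\kappa$, choose $\psi_\kappa$ injective on the keys of the customers of $\rho$ in that bucket. Put $y^\varphi=X^\rho$ and $y^{\varphi\kappa\psi_\kappa}=X^\rho$ for all $\kappa$.

  Each class $N(\varphi,\kappa,\psi_\kappa,g)$ now contains at most one customer of $\rho$. If it contains customer $i$ of $\rho$, let $f^{\varphi\kappa\psi_\kappa g}$ be the unit flow along $\rho$ from the depot to $i$, and put $u_i^{\varphi\psi_\kappa}=1$. With all other auxiliary variables equal to zero, (5) holds.

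- *Strength.* Consider a solution of (5) and let $i\in S\subseteq N'$. For given $\varphi$ and $\psi$, take $\kappa=\varphi_1(i)$ and $g=\psi(\varphi_2(i))$. Summing (5b) over $S$ and using nonnegativity gives
$$y^{\varphi\kappa\psi}(\delta^-(S))\ge f^{\varphi\kappa\psi g}(\delta^-(S))\ge u_i^{\varphi\psi}.$$
As $\kappa$ does not depend on $\psi$, constraints (5a) give $y^\varphi(\delta^-(S))\ge\sum_\psi u_i^{\varphi\psi}$. Summing over $\varphi$ and using (5a) and (5c), we obtain (GSEC). This proves the first inclusion. The second holds because (3) implies (FCC) and MCF implies (GSEC).

- *Size.* There are $|\Phi|\,\nu\,|\Psi|\,\gamma^2=O(\mathcal Q^2\log^2\mathcal Q\log n)$ classes. Each accounts for $O(n^2)$ variables, constraints and nonzero coefficients per period. ■

| Formulation | Constraints | Size |
|---|---|---|
| A+FCC+GSEC | (1), (FCC), (GSEC) | exponential |
| LOAD+MCF | (1), (3), MCF | $\Theta(Hn^3)$ |
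| SLOAD+MCF | (1)–(4), MCF | $\Theta(Hn^3)$ |
| SLOAD+HF | (1)–(5) | $O(Hn^2\mathcal Q^2\log^2\mathcal Q\log n)$ |

Table 1: Sizes of the aggregated models. Each one dominates those listed above it.

## 4 Disaggregated Formulations

In formulation D+FCC+GSEC, each vehicle $k$ has its own variables $(z^k,q^k,x^k)$, with $z^k$ and $x^k$ binary. Each copy satisfies (1d), (FCC), (GSEC), and the constraints $0\le q_i^{kt}\le C_i^tz_i^{kt}$ and $q^{kt}(N')\le\mathcal Qz_0^{kt}$. The sum of the copies is $(Z,Q,X)$ and satisfies (1). The result we improve is the following.

**Theorem 2 (Archetti and Ljubić (2021), Theorems 4 and 5)**

$$Proj(P_{D+FCC+GSEC})=P_{A+FCC+GSEC}=Proj(P_{LOAD+MCF}).$$

**Size Needed to Dominate the Disaggregated Formulation.** Theorem 2 shows that size $O(Hn^3)$ suffices. Our main theorem gives the dependence on the vehicle capacity. All implied constants are absolute.

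**Theorem 3** *Let $n,\mathcal Q\ge5$ and $H,m\ge1$ be integers.*

*(a) Every instance with these parameters and integer quantity data has a valid aggregated formulation that dominates D+FCC+GSEC and has size*

$$O\big(Hn^2\min\{n,\ \mathcal Q^2\log^2\mathcal Q\log n\}\big).$$

*Its constraints do not depend on the costs, and its solutions with integer $X,Z$ project exactly onto the plans.*

*(b) There is such an instance on which every valid formulation implying (GSEC) has size*

$$\Omega\big(Hn^2\min\{n,\ \mathcal Q^2\}\big).$$

*In particular, this holds for every valid formulation that dominates D+FCC+GSEC, with or without vehicle indices.*

**Proof of (a)** If $\mathcal Q>n$, take SLOAD+MCF. Otherwise take the smaller of SLOAD+MCF and SLOAD+HF. Validity, dominance and the size bound follow from Section 3 and Theorem 2. If $X$ and $Z$ are integer, then (1) and (GSEC) force each $X^t$ to consist of customer-disjoint routes. By (3) each route delivers at most $\mathcal Q$ units, and (2) holds. So the solution is a plan. ■

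Part (b) is proved in the next section.

## 5 Lower Bound on the Size

### 5.1 The Slack Matrix of the Connectivity Cuts

Let $5\le L\le n$. The matrix $\sigma_L$ has a row for each pair $(S,i)$ with $i\in S\subseteq N'$, and a column for each route $\rho$ with at most $L$ customers. Its entries are

$$X^\rho(\delta^-(S))-Z_i^\rho,$$

where $X^\rho$ and $Z^\rho$ are the incidence vectors of $\rho$. The first term counts the maximal blocks of consecutive customers of $\rho$ that lie in $S$.

A *rectangle* is the product of a set of rows and a set of columns that contains no zero entry. A *cover* is a family of rectangles whose union contains every positive entry.

**Theorem 4** *For $5\le L\le n$, every cover of $\sigma_L$ has $\Omega(n^2\min\{n,L^2\})$ rectangles.*

The proof uses only some of the rows and columns. Put

$$s=\lfloor n/3\rfloor,\qquad \eta=\lfloor(L-3)/2\rfloor,\qquad M=\min\{s,\eta^2\}.$$

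Let $V=[M]$, and let $B$ and $W$ be disjoint subsets of $N'\setminus V$ with $s$ elements each. For $i<j$ in $V$, write $V_{ij}=\{i+1,\dots,j-1\}$.

A *row of level* $i\in V$ is a row $(S,i)$ with $S\subseteq[i]\cup B\cup W$. For $b\in B$, $w\in W$ and $J\subseteq V\setminus[i]$ with $|J|\le2\eta$, let $\rho(i,b,w,J)$ be the route that visits $i,b,w$ and then $J$ in increasing order. It has at most $L$ customers.

**Lemma 2** *Consider the column $\rho(i,b,w,J)$.*

1. *Its entry in a row $(S,i)$ of level $i$ is positive if and only if $b\notin S$ and $w\in S$.*
2. *Its entry in a row $(S,j)$ of level $j\in J$ is zero if $i\notin S$, $b\notin S$ and $J\cap V_{ij}\subseteq S$.*

**Proof** In the first case $i\in S$ and $J\cap S=\emptyset$. There are two blocks if $b\notin S$ and $w\in S$, and one block otherwise. In the second case, the customers of the route in $S$ are those of $J\cap[j]$ and possibly $w$. They form one block, which contains $j$. ■

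### 5.2 Covers of the Slack Matrix

For a rectangle $R$, $i\in V$, $b\in B$ and $Y\subseteq V$, we define two sets.

- $E_R(i)$ is the set of pairs $(b,w)\in B\times W$ such that some route $\rho(i,b,w,J)$ is a column of $R$.
- $K_R(i,b,Y)$ is the set of $j\in V$ with $j>i$ such that $R$ has a row $(S,j)$ of level $j$ with $i\notin S$, $b\notin S$ and $Y\cap V_{ij}\subseteq S$.

The second part of Lemma 2 gives a way to keep a route out of a rectangle:

$$J\subseteq Y\ \text{ and }\ J\cap K_R(i,b,Y)\neq\emptyset\quad\Longrightarrow\quad\rho(i,b,w,J)\text{ is not a column of }R.\tag{6}$$

We also use two random experiments, in which all choices are independent.

- A *random row of level* $i$ is obtained by putting into $S$ the vertex $i$, each element of $B\cup W$ with probability $1/2$, and each element of $[i-1]$ with probability $15/16$. Let $\alpha_R(i)$ be the probability that it is a row of $R$.
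- For $0<\theta\le1$, a *$\theta$-sample* $(Y,Y')$ is obtained by putting each element of $V$ into $Y$ with probability $1/16$, and then each element of $Y$ into $Y'$ with probability $\theta$. Let $\beta_R^\theta(i,b)$ be the probability that $Y'\cap K_R(i,b,Y)=\emptyset$.

**Lemma 3** *There is an absolute constant $\Gamma$ such that, for every rectangle $R$ and every $0<\theta\le1$,*

$$\sum_{i\in V}\ \sum_{(b,w)\in E_R(i)}\alpha_R(i)\,\beta_R^\theta(i,b)\le\frac\Gamma\theta.\tag{7}$$

The Appendix contains the proof. Given a small family of rectangles, we now build a positive entry that it misses. A sparse sample excludes most of the relevant rectangles, and the others are excluded one at a time.

**Proof of Theorem 4** Suppose that a cover $\mathcal C$ has at most $Ms^2/(16\Gamma)$ rectangles. Choose $(i,b,w)$ uniformly in $V\times B\times W$, then a random row $(S,i)$ of level $i$, and independently a $(1/\eta)$-sample $(Y,Y')$. Define

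$$\begin{aligned}
\mathcal C_0&=\{R\in\mathcal C:\ (S,i)\text{ is a row of }R,\ (b,w)\in E_R(i)\},\\
\mathcal C_1&=\{R\in\mathcal C_0:\ Y'\cap K_R(i,b,Y)=\emptyset\},\\
\mathcal C_2&=\{R\in\mathcal C_0:\ Y\cap K_R(i,b,Y)=\emptyset\}.
\end{aligned}$$

Lemma 3, applied with $\theta=1/\eta$ and with $\theta=1$, gives

$$\mathbb E|\mathcal C_1|\le\frac{|\mathcal C|\,\Gamma\eta}{Ms^2}\le\frac\eta{16},\qquad \mathbb E|\mathcal C_2|\le\frac{|\mathcal C|\,\Gamma}{Ms^2}\le\frac1{16}.$$

Also $\mathbb E|Y'|=M/(16\eta)\le\eta/16$. By Markov's inequality, each of the events $|\mathcal C_1|>\eta$, $\mathcal C_2\ne\emptyset$ and $|Y'|>\eta$ has probability at most $1/16$. The event that $b\notin S$ and $w\in S$ has probability $1/4$. Hence some outcome satisfies

$$b\notin S,\qquad w\in S,\qquad|\mathcal C_1|\le\eta,\qquad\mathcal C_2=\emptyset,\qquad|Y'|\le\eta.$$

Fix this outcome. For each $R\in\mathcal C_1$, choose an element of $Y\cap K_R(i,b,Y)$, which is possible since $\mathcal C_2=\emptyset$. Let $J$ consist of these elements together with $Y'\setminus[i]$. Then $J\subseteq Y\setminus[i]$ and $|J|\le2\eta$. Moreover, $J$ meets $K_R(i,b,Y)$ for every $R\in\mathcal C_0$.

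By Lemma 2, the entry in row $(S,i)$ and column $\rho(i,b,w,J)$ is positive. Any rectangle of $\mathcal C$ containing it belongs to $\mathcal C_0$. By (6), however, no member of $\mathcal C_0$ has this column. This contradiction shows that

$$|\mathcal C|>\frac{Ms^2}{16\Gamma}=\Omega(n^2\min\{n,L^2\}).\qquad\blacksquare$$

### 5.3 From Covers to Formulations

**Proof of Theorem 3(b)** For all customers and periods take $r_{it}=1$, $I_{i0}=H$ and $U_i=H+1$. At the depot take $I_{00}=n$ and $r_{0t}=0$. The costs are arbitrary. Put $L=\min\{n,\mathcal Q\}$.

Making no delivery is a plan. For every period $t$ and every route $\rho$ with at most $L$ customers, we get another plan by delivering one unit to each customer of $\rho$ in period $t$ and doing nothing else. Indeed, all stocks remain nonnegative, $C_i^t\ge1$, and $U_i-I_{i,t-1}=t\ge1$.

Let $F$ be valid and imply (GSEC). For each plan of the second kind, choose a point $\xi(t,\rho)\in P_F$ that projects onto it. Let $\Delta_e$ be the slack function of inequality $e$ of $F$. By Farkas' lemma, for each $(t,S,i)$ there are nonnegative multipliers such that, on $P_F$,

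$$X^t(\delta^-(S))-Z_i^t=\mu_0(t,S,i)+\sum_e\mu_e(t,S,i)\,\Delta_e.\tag{8}$$

The plan without deliveries shows that $\mu_0(t,S,i)=0$. Define

$$R_{e,t}=\{(S,i):\mu_e(t,S,i)>0\}\times\{\rho:\Delta_e(\xi(t,\rho))>0\}.$$

At $\xi(t,\rho)$, the left-hand side of (8) is the entry of $\sigma_L$ in row $(S,i)$ and column $\rho$. So, for each $t$, the nonempty sets $R_{e,t}$ form a cover of $\sigma_L$.

Suppose that $R_{e,t}$ and $R_{e,t'}$ are both nonempty for some $t\neq t'$. Then (8) gives a GSEC of period $t$ with positive slack at some point $\xi(t',\rho)$. This is impossible, because that plan has no route in period $t$. Hence the $H$ covers use disjoint sets of inequalities. Theorem 4 completes the proof, since $\min\{n,L^2\}=\min\{n,\mathcal Q^2\}$. ■

The same proof applies to undirected models, where the slack of a route in $X(\delta(S))\ge2Z_i$ is twice the entry of $\sigma_L$.

Archetti and Ljubić define strength through LP values, which is a weaker requirement than dominance. For one period, the lower bound also holds under that definition.

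**Corollary 1** *Let $n,\mathcal Q\ge5$ and $H=1$, and take the quantity data above. Let $F$ be a valid formulation whose constraints do not depend on the costs. Suppose that its LP value is at least that of D+FCC+GSEC for all $h\ge0$ and all symmetric $c\ge0$ satisfying the triangle inequality. Then $F$ has size $\Omega(n^2\min\{n,\mathcal Q^2\})$.*

**Proof** Given $(S,i)$, let an arc cost $1/2$ if exactly one of its ends is in $S$, and $0$ otherwise. These costs are symmetric and satisfy the triangle inequality. Put $h_i=0$ and $h_j=1$ for all $j\in N\setminus\{i\}$. The objective minus $n$ equals

$$\tfrac12X(\delta^-(S))+\tfrac12X(\delta^+(S))-Q_i.$$

Since $C_i^1=1$, constraints (1c), (1d) and (GSEC) make this function nonnegative on $P_{A+FCC+GSEC}$. By Theorem 2 and the hypothesis, it is nonnegative on $P_F$. On all plans used in the preceding proof it equals $X(\delta^-(S))-Z_i$. That proof therefore applies with this function on the left-hand side of (8). ■

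Finally, the saving in Theorem 3(a) is possible only because we allow a formulation to be stronger than the disaggregated one.

**Corollary 2** *On the instances above, every formulation $F$ with $Proj(P_F)=Proj(P_{D+FCC+GSEC})$ has size $\Omega(Hn^3)$, for every $\mathcal Q\ge5$.*

**Proof** A single route of any length with zero deliveries, performed in one period, lies in $P_{A+FCC+GSEC}$. Repeat the proof of Theorem 3(b) with these points and $L=n$. ■

## 6 Conclusions

For integer data and $n,\mathcal Q\ge5$, the worst-case size of a smallest valid formulation dominating the disaggregated IRP model is $Hn^2\min\{n,\mathcal Q^2\}$, up to a factor $O(\log^2\mathcal Q\log n)$. For small capacities, sharing commodities between customers removes the cubic term without weakening the bound. For $\mathcal Q\ge\sqrt n$, the multi-commodity model is already optimal up to a constant.

The improvement is asymptotic. The constants in Lemma 1 are large, its lists come from a random choice, and we make no claim about computing times. It remains open whether the logarithmic gap can be closed, and whether lists of comparable length can be constructed deterministically in polynomial time.

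## 7 Appendix

**Proof of Lemma 3.** We use two elementary facts.

(F1) Suppose that random choices are revealed in sequence. At each step, the information revealed so far decides whether a test is made, and each test succeeds with conditional probability at least $p$. Then the probability that at least $k$ tests are made and none succeeds is at most $(1-p)^k$. This follows by conditioning successively on the first $k$ tests.

(F2) Let $Y_p$ contain each element of $V$ independently with probability $p$. If a family $\mathcal U$ of subsets of $V$ is closed under adding elements, then

$$\Pr[Y_{1/2}\in\mathcal U]\ge\Pr[Y_{1/16}\in\mathcal U]^{1/4}.$$

Indeed, $Y_{1/16}$ is distributed as the intersection of four independent copies of $Y_{1/2}$. If the intersection lies in $\mathcal U$, so do all four copies. Using unions instead, the same inequality holds with $Y_{15/16}$ in place of $Y_{1/16}$ when $\mathcal U$ is closed under deleting elements. This is a standard coupling, as in Bollobás and Thomason (1987).

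**Step 1: grouping the levels.** Fix $R$ and $\theta$, and drop them from the notation. Discard the levels that contribute zero to (7). For each remaining level $i$, choose a pair $(b_i,w_i)\in E(i)$ maximizing $\beta(i,b_i)$, and call $b_i$ the *label* of $i$. Partition these levels into the sets

$$\Lambda_d=\{i:\ 2^{-d}<\min\{\alpha(i),\beta(i,b_i)\}\le2^{1-d}\},\qquad d=1,2,\dots$$

By the first part of Lemma 2, every row $(S,i)$ of level $i$ in $R$ satisfies

$$b\notin S\ \text{ and }\ w\in S\qquad\text{for all }(b,w)\in E(i).\tag{9}$$

So if $v$ distinct vertices occur in the pairs of $E(i)$, then $\alpha(i)\le2^{-v}$. For $i\in\Lambda_d$ this gives $v<d$ and $|E(i)|\le d^2$. Such a level therefore contributes at most $d^2\,2^{1-d}$ to (7).

It remains to bound $|\Lambda_d|$. Fix $d$, and put $k=32(d+2)$ and $k'=\lceil k/\theta\rceil$. Then $k\le k'\le2k/\theta$, and

$$(1-1/32)^k\le2^{-d-2},\qquad(1-\theta/16)^{k'}\le2^{-d-2}.\tag{10}$$

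For $i\in\Lambda_d$ and $Y\subseteq V$, write

$$K_i(Y)=K(i,b_i,Y),\qquad D_i(Y)=\{j\in\Lambda_d:\ j<i,\ i\notin K_j(Y)\}.$$

For $j>i$, whether $j\in K_i(Y)$ depends only on $Y\cap V_{ij}$. For $j<i$, whether $j\in D_i(Y)$ depends only on $Y\cap V_{ji}$. As $Y$ grows, $K_i(Y)$ can only shrink and $D_i(Y)$ can only grow.

**Step 2: higher levels.** Call $i\in\Lambda_d$ *right-good* for $Y$ if $|K_i(Y)|<k'$. This property depends only on $Y\setminus[i]$ and is preserved by adding elements to $Y$.

Reveal a $\theta$-sample $(Y,Y')$ in the order $j=i+1,\dots,M$. Make a test at $j$ if $j\in K_i(Y)$, which is known before $j$ is revealed. The test succeeds if $j\in Y'$, which has conditional probability $\theta/16$. By (F1) and (10),

$$2^{-d}<\beta(i,b_i)\le\Pr[i\text{ is right-good for }Y_{1/16}]+2^{-d-2}.$$

By (F2), level $i$ is right-good for $Y_{1/2}$ with probability at least $2^{-(d+1)/4}$.

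**Step 3: lower levels.** Call $i\in\Lambda_d$ *left-good* for $Y$ if both of the following hold:

1. the members of $D_i(Y)$ have fewer than $k$ distinct labels;
2. fewer than $k$ members of $D_i(Y)$ have label $b_i$.

This property depends only on $Y\cap[i-1]$ and is preserved by deleting elements from $Y$.

Take a random row $(S,i)$ of level $i$ and put $Y=S\cap[i-1]$. If $(S,i)$ is a row of $R$, then

$$\text{no }j\in D_i(Y)\text{ satisfies both }j\notin S\text{ and }b_j\notin S.\tag{11}$$

Otherwise this very row would show that $i\in K_j(Y)$. We now reveal $S$ in the order $j=i-1,\dots,1$, in two different ways. In both, whether $j\in D_i(Y)$ is known before $j$ is revealed.

- Make a test at $j$ if $j\in D_i(Y)$ and no previously tested level has label $b_j$. Only then reveal whether $b_j\in S$. The test succeeds if $j\notin S$ and $b_j\notin S$, which has conditional probability $1/32$. If condition 1 fails, at least $k$ tests are made. If $(S,i)$ is a row of $R$, none succeeds, by (11).
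- Make a test at $j$ if $j\in D_i(Y)$ and $b_j=b_i$. The test succeeds if $j\notin S$, which has conditional probability $1/16$. If condition 2 fails, at least $k$ tests are made. If $(S,i)$ is a row of $R$, then $b_i\notin S$ by (9), so none succeeds, by (11).

Applying (F1) and (10) to both procedures gives

$$2^{-d}<\alpha(i)\le\Pr[i\text{ is left-good for }Y_{15/16}]+2\cdot2^{-d-2}.$$

By (F2), level $i$ is left-good for $Y_{1/2}$ with probability at least $2^{-(d+1)/4}$.

**Step 4: few levels have both properties.** For any $Y\subseteq V$, let $\mathcal G(Y)$ be the set of levels of $\Lambda_d$ that are both right-good and left-good for $Y$. We show that $|\mathcal G(Y)|\le8kk'$.

Let $\mathcal G'\subseteq\mathcal G(Y)$, and suppose that $|D_i(Y)\cap\mathcal G'|\le a$ for all $i\in\mathcal G'$. Every pair $j<i$ in $\mathcal G'$ satisfies $i\in K_j(Y)$ or $j\in D_i(Y)$. Hence

$$\binom{|\mathcal G'|}2\le|\mathcal G'|\,(k'-1+a),\qquad\text{and so}\qquad|\mathcal G'|\le2(k'+a).\tag{12}$$

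First apply (12) to the members of $\mathcal G(Y)$ with one fixed label. Condition 2 allows $a=k$, so each label occurs at most $4k'$ times in $\mathcal G(Y)$. Condition 1 then gives $|D_i(Y)\cap\mathcal G(Y)|\le4(k-1)k'$ for all $i\in\mathcal G(Y)$. A second application of (12) yields $|\mathcal G(Y)|\le8kk'$.

**Step 5: summation.** For a given level, the two properties depend on disjoint parts of $Y$. They are therefore independent for $Y_{1/2}$. Steps 2–4 give

$$|\Lambda_d|\,2^{-(d+1)/2}\le\mathbb E\,|\mathcal G(Y_{1/2})|\le8kk'\le\frac{2^{14}(d+2)^2}{\theta}.$$

By Step 1, the left-hand side of (7) is at most

$$\frac1\theta\sum_{d\ge1}2^{14}(d+2)^2\,2^{(d+1)/2}\,d^2\,2^{1-d}.$$

The series converges, and we take $\Gamma$ to be its sum. ■
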